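# The Price of Adapting to Drift in Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost by not knowing the drift when the accuracies of $n$ weak labelers are estimated without ground truth. With labeled data, adaptive windows lose only an iterated logarithm, and Mazzetto et al. (2025) brought such windows to weak supervision. We show that no algorithm for weak supervision can be this adaptive. As in the supervised theory, we measure drift by the distance between past and current accuracies. Let every labeler have accuracy at least $(1+\tau)/2$. On long streams of length $t$, the best achievable worst-case ratio to the minimax error with known drift is
$$\Theta_n\left(\tau^{-\frac{n-3}{n-2}}+\sqrt{\ln\ln t}\right).$$
Adaptation is thus nearly free with three labelers, and it costs a polynomial factor with four or more. We also find the minimax error for every drift profile. It is the minimum of $n-2$ trade-offs between statistical error and drift error. Each is attainable, up to an iterated logarithm, without knowing the drift, but no algorithm attains two of them.

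## 1 Introduction

Weak supervision builds training data from the votes of noisy labelers, weighted by accuracies that are inferred from how often the labelers agree. When data arrive over time, these accuracies drift, and the learner has to decide how much of the past to use. Mazzetto et al. (2025) make this decision without prior information about the drift. Using dyadic windows, their algorithm estimates the current accuracies, with probability $1-\delta$, to within
$$O\left(\frac1{\tau^2}\min_{r\le t}\left[\sqrt{\frac{\ln(n\ln t/\delta)}{r}}+V_r\right]\right).\tag{1}$$
Here $V_r$ is the sum of the one-step changes in accuracy over the last $r$ steps.

More is known in supervised learning. Mazzetto and Upfal (2023) replace $V_r$ by the smaller quantity $D_r$, the largest distance between the present and any of the last $r$ steps. They also show that their algorithm nearly matches every algorithm that is given bounds on $D_1,\dots,D_t$. This raises the question: can (1) be improved to a guarantee of the same strength?

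**Our Contributions.** We prove that the answer is yes for three labelers and no for every larger fixed number, and we determine the optimal loss up to constants (Theorem 6.4).

The obstruction is that labelers whose accuracies move together look correlated. A drift of size $\Delta$ can bias an estimate based on pairwise agreement by $(\Delta/\tau)^2$. We give an estimator that compares each labeler with $j$ others at once. It reduces this bias to order $(\Delta/\tau)^j$, at a statistical error of order $\tau^{-j}r^{-1/2}$ (Theorem 5.2). The best choice of $r$ and $j$ is minimax optimal for every drift profile (Theorem 6.2).

The window $r$ can be selected from the votes, but the order $j$ cannot (Theorem 6.3). A learner may hedge by reporting several estimates, and it then needs exactly $n-2$ of them (Theorem 6.5). Finally, a polynomial price persists in large crowds, until $n$ is roughly $\tau^{-2}$ (Theorem 6.6).

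## 2 Problem Statement

At each step $k\le t$, an item has an unobserved label $y(k)\in\{\pm1\}$. We observe the votes $\ell_i(k)=y(k)\xi_i(k)$ of $n\ge3$ labelers.

**Assumption 2.1.** The signs $\xi_i(k)$ are mutually independent, and they are independent of the labels.

This is the one-coin model of Dawid and Skene (1979). Mazzetto et al. (2025) state independence for pairs of labelers, and use the product form to justify their aggregation rule.

Labeler $i$ has accuracy $p_i(k)$ and *reliability* $\theta_i(k)=\mathbb E\,\xi_i(k)=2p_i(k)-1$. We call the vector $\theta(k)$ a *state*, and the sequence of states a *stream*. Step $t-r+1$ has *age* $r$. The goal is to estimate $\theta(t)$.

**Assumption 2.2.** For some $\tau\in(0,1/16]$, we have $\theta_i(k)\ge\tau$ for all $i$ and $k$.

Our $\tau$ is twice the margin used by Mazzetto et al. (2025).

**Measuring Drift.** Let $D_r=\max_{t-r<k\le t}\|\theta(k)-\theta(t)\|_\infty$. A *profile* $\mathbf\Delta$ is a sequence $0=\Delta_1\le\dots\le\Delta_t\le1$. A stream *obeys* it if $D_r\le\Delta_r$ for all $r$.

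Let $\mathrm{err}(\mathcal A,\mathbf\Delta)$ be the least $\epsilon$ such that algorithm $\mathcal A$ achieves $\|\hat\theta-\theta(t)\|_\infty\le\epsilon$ with probability at least $3/4$ on every stream that obeys $\mathbf\Delta$. Algorithms may be randomized and may know $n$, $\tau$ and $t$. Define
$$\mathrm{OPT}(\mathbf\Delta)=\inf_{\mathcal A}\mathrm{err}(\mathcal A,\mathbf\Delta),\qquad \mathrm{Price}(n,\tau,t)=\inf_{\mathcal A}\sup_{\mathbf\Delta}\frac{\mathrm{err}(\mathcal A,\mathbf\Delta)}{\mathrm{OPT}(\mathbf\Delta)}.$$
The algorithm can depend on the profile in the first definition, but not in the second. Constants in $O_n$, $\Omega_n$ and $\Theta_n$ depend only on $n$.

**Example.** Two profiles suffice for the polynomial lower bound.

- $\mathrm{Jump}(r)$ equals $0$ up to age $r$ and $1$ beyond it. It describes a task that has been stable for $r$ steps.
- $\mathrm{Band}(\Delta)$ equals $\Delta$ at every age above $1$. It describes accuracies that vary slightly from item to item, with no long-term change.

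## 3 Related Work

Bonald and Combes (2016) and Fu et al. (2020) track labelers under a known bound on the drift per step. Mazzetto et al. (2025) remove the need for this bound. These results are upper bounds based on pairwise agreement. Without drift, Bonald and Combes (2017) prove that triplets of pairwise agreements attain the minimax rate $\tau^{-2}t^{-1/2}$. We use their triplet formula as a pilot estimate. Our construction starts from their hard pair, which rescales one strong labeler against the weak ones.

With labeled data, Mazzetto and Upfal (2023) and Han, Huang and Wang (2024) adapt to $D_r$ up to logarithmic factors. We use the window rule of the latter, which follows Goldenshluger and Lepski (2008). The iterated logarithm in our main theorem is a classical phenomenon (Farrell, 1964). The polynomial term is the new part. Cai and Low (2005) characterize the cost of adapting between parameter classes in Gaussian models, and our comparison of two profiles follows their viewpoint.

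Albert and Dodd (2004) and Chen et al. (2021) show that unmodeled dependence biases estimated accuracies. In our setting, the labelers are independent at each step, and drift creates the apparent dependence. Lee and Valiant (2021) and Lin et al. (2026) estimate the fraction of positively biased coins in a heterogeneous population. This resembles our estimation step, but they observe repeated tosses of each coin and have no drift. Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

## 4 Preliminary Results

We use two known tools. The first selects a window from a finite set $\mathcal R$.

**Proposition 4.1** (after Han, Huang and Wang, 2024). *Suppose that $|\hat a_r-a|\le w_r+B_r$ for all $r\in\mathcal R$, where $w_r,B_r\ge0$ and $B_r$ is non-decreasing. Let*
$$A_r=\max_{r'\in\mathcal R,\ r'\le r}\big(|\hat a_r-\hat a_{r'}|-w_r-w_{r'}\big)_+,$$
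*and let $\hat r$ minimize $w_r+A_r$. Then $|\hat a_{\hat r}-a|\le3\min_r(w_r+B_r)$.*

The second is Le Cam's two-point method.

**Proposition 4.2.** *Suppose that two random streams always obey $\mathbf\Delta$ and $\mathbf\Delta'$ respectively, and have fixed current states at distance $\eta$. If the KL divergence between the laws of their votes is at most $1/8$, then every algorithm has error at least $\eta/2$ on $\mathbf\Delta$ or on $\mathbf\Delta'$.*

Indeed, smaller errors on both profiles would give total variation distance at least $1/2$, while Pinsker's inequality bounds it by $1/4$.

## 5 Algorithm

The remaining proofs appear in the appendices. Fix an *order* $j\in\{2,\dots,n-1\}$. For each labeler $i$, fix a set $J$ of $j$ other labelers, and let $Z_h(k)=\ell_i(k)\ell_h(k)$ for $h\in J$.

Given that $i$ is correct, the $Z_h$ are independent with means $\theta_h$. Given that $i$ is wrong, they are independent with means $-\theta_h$. Suppose that $\tilde\theta_h$ approximates $\theta_h$. When $i$ is wrong, the mean of $\prod_h(\tilde\theta_h+Z_h)$ is a product of $j$ small errors. In expectation, this statistic therefore acts as a multiple of the indicator that $i$ is correct.

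**Algorithm 1 (Order-$j$ Accuracy Estimation).** The inputs are the votes, $j$, a set $\mathcal R\subseteq\{1,\dots,t\}$, and $\delta\in(0,1)$. Let $L=\ln(2^{j+1}n|\mathcal R|/\delta)$. For each labeler $i$ and each $r\in\mathcal R$, let $s=\sqrt{2L/r}$, write $\operatorname{avg}$ for the average over the last $r$ steps, and proceed as follows.

1. Compute $\hat C_{gh}=\operatorname{avg}\ell_g\ell_h$ for distinct $g,h\in J\cup\{i\}$. Let $\kappa$ be the smallest of these numbers.
2. For each $h\in J$, fix $g\in J\setminus\{h\}$ and set $\tilde\theta_h=\min\{1,(\hat C_{ih}\hat C_{gh}/\hat C_{ig})^{1/2}\}$.
3. Compute $F_\pm=\operatorname{avg}\prod_{h\in J}(\tilde\theta_h\pm Z_h)$. Let $N=F_+-F_-$ and $M=F_++F_-$.
4. Let $\hat a_r$ be $N/M$ clipped to $[0,1]$, and let $w_r=\min\{1,\ 8s/\kappa+2^{j+1}s/M\}$.

If $\kappa\le0$ or $M\le0$, set $\hat a_r=0$ and $w_r=1$ instead. Output $\hat\theta_i=\hat a_{\hat r}$, with $\hat r$ chosen as in Proposition 4.1. The algorithm uses neither $\tau$ nor the drift.

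**Lemma 5.1.** *Let $B_r=2D_r+(8D_r/\tau)^j$. With probability at least $1-\delta$, for all $i$ and all $r\in\mathcal R$,*
$$|\hat a_r-\theta_i(t)|\le w_r+B_r\qquad\text{and}\qquad w_r\le7(2/\tau)^js+B_r.$$

**Theorem 5.2.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat\theta-\theta(t)\|_\infty\le30\min_{r\in\mathcal R}\left[\Big(\frac2\tau\Big)^j\sqrt{\frac Lr}+D_r+\Big(\frac{8D_r}\tau\Big)^j\right].$$

If $\mathcal R$ consists of the powers of two up to $t$, the minimum extends to all $r\le t$ at the cost of a factor $\sqrt2$. The case $j=2$ then implies (1). In general, the error on a profile $\mathbf\Delta$ is $O_n(\sqrt L\,\Psi_j(\mathbf\Delta))$, where
$$\Psi_j(\mathbf\Delta)=\min_{r\le t}\left[\Delta_r+\frac{r^{-1/2}+\Delta_r^j}{\tau^j}\right].$$

## 6 Lower Bounds

Let $d=n-1$. For $a\in[1/4,1/2]$, consider the state
$$\vartheta(a)=(\tau/a,\dots,\tau/a,\ a).$$
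Since $\tau\le1/16$, we have $\|\vartheta(a)-\vartheta(a')\|_\infty=|a-a'|$. All our lower bounds use independent uniform labels.

The next lemma shows that small fluctuations of the weak labelers can imitate a much larger change in the strong labeler.

**Lemma 6.1 (Imitation).** *Let $1/4\le a'\le a\le1/2$, and let $\eta>0$ satisfy $a-a'\le\eta$. Let $1\le m\le d$ and $0\le\Delta\le\tau$. Assume one of the following:*

- *(a) $m=1$;*
- *(b) $m=2$ and $128\eta\le(\Delta/\tau)^2$;*
- *(c) $m\ge2$ and $2\eta\le(\Delta/(8d\tau))^m$.*

*Then there is a random state in $[\tau,1]^n$, always within distance $\Delta$ of $\vartheta(a)$, whose vote distribution $Q$ satisfies*
$$\mathrm{KL}(Q\,\|\,Q')\le64\eta^2\sum_{l=m+1}^d\frac{(300d\tau^2)^l}{l!}.$$
*Here $Q'$ is the vote distribution of $\vartheta(a')$. In case (a), the state is $\vartheta(a)$ itself.*

The divergence is zero if $m=d$. It is always at most $K\eta^2\tau^{2m+2}$ for a constant $K=K(n)$.

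**Theorem 6.2 (Known Drift).** *For every profile,*
$$\mathrm{OPT}(\mathbf\Delta)=\Theta_n\big(\min\{1,\Psi_2(\mathbf\Delta),\dots,\Psi_{n-1}(\mathbf\Delta)\}\big).$$

On $\mathrm{Band}(\Delta)$, the minimax error is thus a staircase in $t$. It falls as $\tau^{-2}t^{-1/2}$, stalls at $(\Delta/\tau)^2$, falls as $\tau^{-3}t^{-1/2}$, and so on, until it reaches $\Delta+(\Delta/\tau)^{n-1}$. An algorithm cannot pass a plateau without losing accuracy on another profile.

**Theorem 6.3.** *Let $2\le j\le n-2$ and $0<\Delta\le\tau$. Suppose that $r=\lceil(\tau\Delta^j)^{-2}\rceil\le t$. There is $c=c(n)>0$ such that every algorithm has error at least*
$$c\,(\Delta/\tau)^j\ \ge\ c\,\tau^{-j-1}r^{-1/2}$$
*on $\mathrm{Jump}(r)$ or on $\mathrm{Band}(\Delta)$.*

Take $\Delta=\tau^{1+1/j}$ and $t\ge\tau^{-2n-2}$. One of the two errors is then at least $c\tau$. However, $\Psi_j(\mathrm{Jump}(r))\le\tau^2$, and $\Psi_{j'}(\mathrm{Band}(\Delta))\le3\tau^{1+1/j}$ for every $j'>j$. Hence no algorithm has the guarantees of two different orders.

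The case $j=2$ limits every refinement of (1). Suppose that $\tau\sqrt{\ln\ln t}$ is a sufficiently small constant. An algorithm that satisfies (1) then beats the stated bound on $\mathrm{Jump}(r)$, so it has error $\Omega_n(\Delta^2/\tau^2)$ on $\mathrm{Band}(\Delta)$.

**Theorem 6.4 (Main Result).** *For $n\ge3$, $\tau\le1/16$ and $t\ge\tau^{-2n-2}$,*
$$\mathrm{Price}(n,\tau,t)=\Theta_n\left(\tau^{-\frac{n-3}{n-2}}+\sqrt{\ln\ln t}\right).$$
*Algorithm 1 attains this ratio with $j=2$ and dyadic windows.*

**Several Estimates.** Run Algorithm 1 at all $n-2$ orders with $\delta=1/n$. With probability at least $1-1/n$, one output has error $O_n(\sqrt{\ln\ln t})\cdot\mathrm{OPT}(\mathbf\Delta)$. Every shorter list pays a polynomial price.

**Theorem 6.5.** *Let $n\ge4$ and $t\ge\tau^{-2n-2}$, and let an algorithm output $n-3$ vectors. There are a profile $\mathbf\Delta$ and a stream obeying it on which, with probability greater than $1/n$, all the vectors have error $\Omega_n(\tau^{-1/(n-1)})\cdot\mathrm{OPT}(\mathbf\Delta)$.*

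**Large Crowds.** The last result has constants that do not depend on $n$.

**Theorem 6.6.** *There are universal constants $c,C>0$ with the following properties.*

1. *If $4\le n\le1/(300\tau^2)$ and $t\ge\tau^{-4n}$, then*
$$\mathrm{Price}(n,\tau,t)\ge c\min\left\{\tau^{-\frac{n-3}{n-2}},\ \frac1{\tau\sqrt{n\ln n}}\right\}.$$
2. *If $n\tau^2\ge C\ln n$ and $t\ge3$, then $\mathrm{Price}(n,\tau,t)\le C\sqrt{\ln(n\ln t)}$.*

## 7 Conclusion

Without ground truth, the drift determines both how much data to use and which agreement statistics to compute. The first choice can be made from the votes at almost no cost. The second cannot, so prior knowledge of the drift is worth a polynomial factor.

**Limitations and Future Work.** Our hard streams fluctuate at every step, so the polynomial lower bound does not extend to classes defined only through $V_r$. Orders above two need more than pairwise independence. The bounds concern the accuracies, as (1) does, and not the error of the predicted labels. The exact price remains open when $n$ grows with $1/\tau$.

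## A Deferred Proofs

The argument has three parts.

1. We analyze one window and then select among windows (A.1–A.2).
2. We construct the imitating states (A.3).
3. We assemble these states into streams that are hard to distinguish (A.4–A.7).

### A.1 Error Decomposition (Lemma 5.1)

For $S\subseteq J$, let $\hat E_S=\operatorname{avg}\prod_{h\in S}Z_h$. By Assumption 2.1, its mean is
$$E_S=\operatorname{avg}\ \theta_i(k)^{|S|\bmod2}\prod_{h\in S}\theta_h(k).$$
Hoeffding's inequality and a union bound give $|\hat E_S-E_S|\le s$ for all $i$, $S$ and $r$, with probability at least $1-\delta$. The rest of the proof is deterministic on this event. The correlations in Step 1 are the $\hat E_S$ with $|S|\in\{1,2\}$.

Both claims are immediate if $D_r>\tau/8$, since then $B_r\ge1$. We therefore assume that $u=D_r/\tau\le1/8$. When $\kappa>0$, put $v=s/\kappa$ and
$$\Pi_\pm(k)=\prod_{h\in J}\big(\tilde\theta_h\pm\theta_h(k)\big),$$
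$$\bar N=\operatorname{avg}\theta_i(k)(\Pi_+-\Pi_-),\qquad \bar M=\operatorname{avg}(\Pi_++\Pi_-).$$
Expanding the products writes each of $N$ and $M$ as a combination of $2^{j-1}$ of the $\hat E_S$, with coefficients in $[0,2]$. Replacing $\hat E_S$ by $E_S$ gives $\bar N$ and $\bar M$. Thus
$$|N-\bar N|\le2^js,\qquad|M-\bar M|\le2^js.\tag{2}$$

*The pilot estimates.* Suppose that $\kappa>0$ and $v\le1/8$. We use $|\ln(1+x)|\le\frac87|x|$ for $|x|\le1/8$. It gives
$$\left|\ln\frac{\hat C_{gh}}{\theta_g(t)\theta_h(t)}\right|\le\tfrac87(2u+v).$$
Clipping at $1$ only moves $\tilde\theta_h$ toward $\theta_h(t)$. Hence $|\ln(\tilde\theta_h/\theta_h(k))|\le\frac87(4u+\frac32v)$ throughout the window. For positive $x$ and $y$, we have $|x-y|/(x+y)\le\frac12|\ln(x/y)|$. Each factor of $\Pi_-/\Pi_+$ therefore has absolute value at most $4\max\{u,v\}\le1/2$. Since $j\ge2$,
$$\rho:=\max_k\frac{|\Pi_-(k)|}{\Pi_+(k)}\le\min\left\{\tfrac14,\ (4u)^j+2v\right\},\qquad\bar M\ge\tfrac34\operatorname{avg}\Pi_+.\tag{3}$$

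*First claim.* Let $a=\theta_i(t)$. We may assume that $w_r<1$. Then $\kappa,M>0$, $v<1/8$ and $2^js<M/2$. By (2) and (3), $\operatorname{avg}\Pi_+\le2M$. Therefore
$$|\bar N-a\bar M|=\big|\operatorname{avg}\big[(\theta_i(k)-a)\Pi_+-(\theta_i(k)+a)\Pi_-\big]\big|\le2M(D_r+2\rho).$$
Using (2) and (3) again,
$$|N/M-a|\le2^{j+1}s/M+8v+2D_r+4(4u)^j\le w_r+B_r.$$
Clipping does not increase the error.

*Second claim.* Let $x=(2/\tau)^js$. We may assume that $x\le1/4$. Then $s\le x\tau^2/4\le\tau^2/16$, so $\kappa\ge\frac{15}{16}\tau^2$ and $v\le4x/15<1/8$. Since $\Pi_+\ge\tau^j$, (2) and (3) give $M\ge(\frac34-x)\tau^j\ge\tau^j/2$. Hence $w_r\le\frac{32}{15}x+4x\le7x$. ∎

### A.2 Selection of the Window (Theorem 5.2)

For completeness, we prove Proposition 4.1. Its hypotheses give $A_r\le2B_r$. If $\hat r\ge r$, then
$$|\hat a_{\hat r}-a|\le(A_{\hat r}+w_{\hat r}+w_r)+(w_r+B_r)\le A_r+3w_r+B_r\le3(w_r+B_r).$$
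If $\hat r<r$, then
$$|\hat a_{\hat r}-a|\le w_{\hat r}+B_r\le w_r+A_r+B_r\le w_r+3B_r.$$
Combined with Lemma 5.1, this bounds the error by $21(2/\tau)^js+6B_r$ for every $r\in\mathcal R$. The theorem follows because $21\sqrt2<30$. ∎

### A.3 The Imitating States (Lemma 6.1)

With a uniform label, $\ell_n$ is uniform and independent of $Z=(\ell_n\ell_h)_{h\le d}$. It suffices to compare laws of $Z$. Let $P_x(z)=2^{-d}\prod_h(1+x_hz_h)$. In the state $(x,a)$, the law of $Z$ is
$$Q_{x,a}=\tfrac{1+a}2P_x+\tfrac{1-a}2P_{-x}.$$

*An exact imitation.* Put $b=\tau/a$, $b'=\tau/a'$ and $q=(a-a')/(2a)\le\min\{2\eta,1/4\}$. Then $a'=(1-2q)a$ and $b=(1-2q)b'$. Let $\nu$ put mass $1-q$ on $b'\mathbf1$ and mass $q$ on $-b'\mathbf1$. Comparing the weights of $P_{\pm b'\mathbf1}$ shows that
$$\int Q_{x,a}\,d\nu(x)=Q_{b'\mathbf1,a'}=Q'.$$
The measure $\nu$ uses negative reliabilities, so we replace it by an admissible measure with the same low moments. For $|S|=l\ge1$,
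$$\nu_l:=\int\prod_{h\in S}(x_h-b)\,d\nu=(2b')^l\big[(1-q)q^l+q(q-1)^l\big].$$
Thus $\nu_1=0$ and $|\nu_l|\le q(2b')^l\le2\eta(8\tau)^l$.

*Matching moments.* Define a law $\mu$ for $x$ in each case.

- (a) Take $x=b\mathbf1$.
- (b) Take $x=(b\pm\sqrt{\nu_2})\mathbf1$ with a uniform sign. Here $\nu_2\le128\eta\tau^2\le\Delta^2$.
- (c) Take $x=b\mathbf1+\Delta\sigma$, where $\sigma\in\{\pm1\}^d$ has probability
$$2^{-d}\Big(1+\sum_{2\le|S|\le m}\nu_{|S|}\Delta^{-|S|}\prod_{h\in S}\sigma_h\Big).$$
These numbers sum to one. They are nonnegative because the inner sum has absolute value at most $2\eta\sum_{l=2}^m(8d\tau/\Delta)^l/l!\le2\eta(8d\tau/\Delta)^m\le1$.

Since $2\tau\le b\le4\tau$, the state $(x,a)$ lies in $[\tau,1]^n$, and it is within $\Delta$ of $\vartheta(a)$. Let $\mu_S=\int\prod_{h\in S}(x_h-b)\,d\mu$. In all three cases, $\mu_S=\nu_{|S|}$ for $1\le|S|\le m$, and $|\mu_S|\le q(2b')^{|S|}$ for every nonempty $S$.

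*The divergence.* Let $\gamma_S=\int\prod_{h\in S}(x_h-b')\,d(\mu-\nu)$. Expand each factor as $(x_h-b)+(b-b')$, and use $|b-b'|\le2b'$. This gives $\gamma_S=0$ for $|S|\le m$, and in general
$$|\gamma_S|\le2q(4b')^{|S|}\le4\eta(16\tau)^{|S|}.$$
Write
$$\frac{P_x(z)}{P_{b'\mathbf1}(z)}=\prod_h\big(1+(x_h-b')\varphi_h\big),\qquad\varphi_h=\frac{z_h}{1+b'z_h}.$$
Under $P_{b'\mathbf1}$, the $\varphi_h$ are independent and centered, with variance $(1-b'^2)^{-1}\le16/15$. For $G=\int P_x\,d(\mu-\nu)$, orthogonality gives
$$\sum_z\frac{G(z)^2}{P_{b'\mathbf1}(z)}=\sum_S\frac{\gamma_S^2}{(1-b'^2)^{|S|}}\le16\eta^2\sum_{l=m+1}^d\frac{(300d\tau^2)^l}{l!}.\tag{4}$$
Finally, $Q(z)-Q'(z)=\frac{1+a}2G(z)+\frac{1-a}2G(-z)$, and $Q'(z)\ge\frac14P_{b'\mathbf1}(\pm z)$ for both signs. By convexity of the square, $\chi^2(Q\|Q')$ is at most four times (4). The lemma follows from $\mathrm{KL}\le\chi^2$. ∎

Below, imitating states are drawn independently at different steps, so their divergences add. The constant $c>0$ is chosen small enough in terms of $n$.

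### A.4 Known Drift (Theorem 6.2)

Let $\Psi=\min\{1,\Psi_2,\dots,\Psi_d\}$. For the upper bound, apply Theorem 5.2 with the best order, the single best window, and $\delta=1/4$. The error also never exceeds $1$.

For the lower bound, let $\eta=c\Psi$, $a'=1/4$ and $a=a'+\eta$, where $c(1+2(8d)^d)\le1/2$. One stream is constant at $\vartheta(a')$. The other is defined at age $r$ as follows.

- If $\Delta_r\ge\eta$, use $\vartheta(a')$.
- Otherwise, use Lemma 6.1 with $\Delta=\min\{\Delta_r,\tau\}$. Take the largest $m\le d$ that satisfies (c), or $m=1$ if there is none.

Since $\Delta_1=0$, the second stream has current state $\vartheta(a)$. Both streams obey $\mathbf\Delta$.

Only imitation steps with $m<d$ contribute to the divergence. Consider such a step, of age $r$, and let $j=m+1$. Condition (c) fails for $j$. Since $2\eta\le(8d)^{-d}$, this forces $\Delta_r<\tau$ and $(\Delta_r/\tau)^j<2(8d)^d\eta$. Also $\Delta_r<\eta$. Therefore
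$$\Psi\le\Psi_j\le\Psi/2+\tau^{-j}r^{-1/2},\qquad\text{so}\qquad r\le4\Psi^{-2}\tau^{-2j}.$$
Each such step contributes at most $K\eta^2\tau^{2j}$. Summing over $r$ and $j$ gives at most $4dKc^2\le1/8$. Proposition 4.2 yields $\mathrm{OPT}\ge c\Psi/2$. ∎

### A.5 Two Incompatible Profiles (Theorem 6.3)

Let $\eta=2c(\Delta/\tau)^j$, $a'=1/4$ and $a=a'+\eta$. Both streams equal $\vartheta(a)$ at ages above $r$.

The first stream equals $\vartheta(a')$ at ages $1,\dots,r$, so it obeys $\mathrm{Jump}(r)$. The second equals $\vartheta(a)$ at age $1$. At ages $2,\dots,r$, it imitates $\vartheta(a')$ by Lemma 6.1(c) with $m=j$. It therefore obeys $\mathrm{Band}(\Delta)$.

The divergence of the second stream from the first is at most
$$K\eta^2\big(\tau^4+(r-1)\tau^{2j+2}\big)\le8Kc^2\le1/8.$$
Proposition 4.2 completes the proof. ∎

### A.6 The Price of Adaptation (Theorem 6.4)

Let $u_0=\tau^{1/(n-2)}$ and $H=u_0/\tau=\tau^{-(n-3)/(n-2)}$.

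*Upper bound.* If $\Psi=1$, the ratio is $O_n(1)$. Otherwise, let a pair $(r,j)$ attain $\Psi$, and put $u=\Delta_r/\tau\le1$. Then
$$\Psi\ge\tau^{-2}r^{-1/2}+\tau u+u^{n-1}.$$
If $u\le u_0$, then $u^2\le H\tau u$. If $u>u_0$, then $u^2\le u_0^{-(n-3)}u^{n-1}=Hu^{n-1}$. In both cases $u^2\le H\Psi$. By Theorem 5.2, order two with dyadic windows has error
$$O_n\big(\tau^{-2}\sqrt{\ln\ln t/r}+\tau u+u^2\big)=O_n\big((\sqrt{\ln\ln t}+H)\Psi\big).$$
Theorem 6.2 turns this into the claimed ratio.

*The polynomial term.* For $n=3$, the claim is $\mathrm{Price}\ge1$, which always holds. For $n\ge4$, apply Theorem 6.3 with $j=2$ and $\Delta=\tau u_0=u_0^{n-1}$. Since $\Delta\ge\tau^{3/2}$, we have $r\le\lceil\tau^{-8}\rceil\le t$. Moreover,
$$\Psi_2(\mathrm{Jump}(r))\le\tau u_0^2\le\Delta,\qquad\Psi_{n-1}(\mathrm{Band}(\Delta))\le2\Delta+\tau^{1-n}t^{-1/2}\le3\Delta.$$
Both profiles thus have $\mathrm{OPT}=O_n(\Delta)$. Every algorithm has error $\Omega_n(u_0^2)$ on one of them, and $u_0^2/\Delta=H$.

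*The iterated logarithm.* Suppose that an algorithm has ratio at most $\Lambda\ge1$ on every profile. Its error on $\mathrm{Jump}(r)$ is at most $\epsilon_r=C\Lambda\tau^{-2}r^{-1/2}$, where $C=C(n)$.

Let $\mathcal P$ be the set of powers of $16$ in $[t^{3/4},t]$, so that $|\mathcal P|=\Omega(\ln t)$. We may assume that $C\Lambda\le t^{1/8}/8$, since otherwise the bound already holds. As $\tau^{-2}\le t^{1/4}$, we have $\epsilon_r\le1/8$ for $r\in\mathcal P$.

For each $r\in\mathcal P$, consider the stream equal to $\vartheta(1/4+2\epsilon_r)$ at ages up to $r$, and to $\vartheta(1/4)$ at greater ages. On this stream, the event $\{\hat\theta_n-1/4\in[\epsilon_r,3\epsilon_r]\}$ has probability at least $3/4$. These events are disjoint. One of them therefore has probability at most $1/|\mathcal P|$ on the constant stream $\vartheta(1/4)$. For that $r$, the data-processing inequality and Lemma 6.1(a) give
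$$\tfrac34\ln|\mathcal P|-\ln2\le rK(2\epsilon_r)^2\tau^4=4KC^2\Lambda^2.$$
Together with $\Lambda\ge1$, this gives $\Lambda=\Omega_n(\sqrt{\ln\ln t})$. ∎

### A.7 Lists of Estimates (Theorem 6.5)

Let $\eta=c\tau^{1-1/d}$ and $r_1=0$. For $2\le j\le d$, let $r_j=\lceil\tau^{-2j-2}\rceil\le t$ and $a_j=1/4+j\eta/d$. Let the profile $\mathbf\Delta^{(j)}$ equal $\tau^{1+1/j}$ at ages $2,\dots,r_j$, and $1$ at greater ages. Then $\Psi_j(\mathbf\Delta^{(j)})\le3\tau$, so $\mathrm{OPT}(\mathbf\Delta^{(j)})=O_n(\tau)$.

Define a reference stream that equals $\vartheta(a_i)$ at ages in $(r_{i-1},r_i]$, and $\vartheta(a_d)$ beyond $r_d$. Stream $2$ is the reference itself. For $j\ge3$, stream $j$ is defined as follows.

- At age $1$, it equals $\vartheta(a_j)$.
- At ages $2,\dots,r_{j-1}$, it imitates the reference by Lemma 6.1(c), with $a=a_j$, $m=j-1$ and $\Delta=\tau^{1+1/j}$.
- At greater ages, it equals the reference.

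Condition (c) holds because $\eta\le c\tau^{(j-1)/j}$. Stream $j$ obeys $\mathbf\Delta^{(j)}$ and has current state $\vartheta(a_j)$. For $j\ge3$, its divergence from the reference is at most
$$K\eta^2\big(\tau^4+(r_{j-1}-1)\tau^{2j}\big)\le2Kc^2.$$

The $n-2$ current states are at least $\eta/d$ apart. A list of $n-3$ vectors must therefore miss one of them by at least $\eta/(2d)$. Under the reference, some fixed $j$ is missed with probability at least $1/(n-2)$. By Pinsker's inequality, the same event has probability at least $1/(n-2)-c\sqrt K>1/n$ under stream $j$, and hence under one of its realizations. Finally, $\eta/\tau=c\tau^{-1/d}$. ∎

## B Large Crowds (Theorem 6.6)

All constants in this appendix are universal.

**Grouping the Labelers.** Let $g\ge n/6$ be the largest odd integer not exceeding $(n-1)/2$. For each $i$, fix two disjoint groups of $g$ other labelers. The majority of a group with reliabilities $x$ acts as a labeler with some reliability $f(x)$. The function $f$ is multilinear, and $\partial_hf$ is the probability that the other $g-1$ votes tie. Thus $f$ is monotone, and
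$$f(x)\ge f_0:=f(\tau\mathbf1)=g\binom{g-1}{\frac{g-1}2}2^{1-g}\int_0^\tau(1-z^2)^{\frac{g-1}2}dz=\Omega\big(\min\{1,\tau\sqrt n\}\big).$$
The last step uses that the integrand is at least $1/2$ for $z\le g^{-1/2}$.

Denote the two majorities by $A$ and $B$, and their current reliabilities by $f_A$ and $f_B$. Estimate $a=\theta_i(t)$ by
$$\hat a=\big((\hat C_{iA})_+(\hat C_{iB})_+/\hat C_{AB}\big)^{1/2},$$
clipped to $[0,1]$, with $\hat a=0$ if $\hat C_{AB}\le0$. If the three correlations are within $\epsilon$ of their current values, then
$$|\hat a-a|\le3\epsilon/f_0^2.\tag{5}$$
To see this, we may assume that $\epsilon\le f_0^2/2$. Both $(\hat C_{iA})_+/f_A$ and $(\hat C_{iB})_+/f_B$ are within $\epsilon/f_0$ of $a$. So is their geometric mean, which is thus at most $3/2$. The remaining factor $(f_Af_B/\hat C_{AB})^{1/2}$ is within $\epsilon/f_0^2$ of $1$. This proves (5).

**Part 1.** Put
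$$\lambda=300d\tau^2\le1,\quad u=\tfrac18\tau^{1/(n-2)},\quad\Delta=\tau u,\quad\eta=\frac{u^2}{128},\quad r=\left\lceil\frac1{256\eta^2\lambda^3}\right\rceil.$$
Since $\eta\ge\tau/8192$ and $\lambda\ge900\tau^2$, we have $r\le\lceil\tau^{-8}\rceil\le t$.

Use the two streams of A.5 with these parameters, and with case (b) of Lemma 6.1. Their divergence is at most $64\eta^2+16(r-1)\eta^2\lambda^3\le1/8$. Every algorithm thus has error at least $\eta/2$ on $\mathrm{Jump}(r)$ or on $\mathrm{Band}(\Delta)$.

Hoeffding's inequality and (5) give
$$\mathrm{OPT}(\mathrm{Jump}(r))=O\big(\lambda^{-1}\sqrt{\ln n/r}\big)=O\big(\eta\sqrt{\lambda\ln n}\big).$$
Next, apply Theorem 5.2 with $j=d$, $\mathcal R=\{t\}$ and $\delta=1/4$. The statistical term is at most $4^n\tau^{n+1}\le4\tau^2=O(\Delta)$, and $(8u)^d=8\Delta$. Hence $\mathrm{OPT}(\mathrm{Band}(\Delta))=O(\Delta)$. Dividing $\eta/2$ by these two bounds proves Part 1.

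**Part 2.** Now $f_0=\Omega(1)$. For $C$ large enough, each tie probability is at most $e^{-(g-1)\tau^2/2}\le1/n$. Hence $f$ is $1$-Lipschitz in $\|\cdot\|_\infty$ on $[\tau,1]^g$.

With probability at least $3/4$, inequality (5) therefore holds for all labelers and all dyadic windows with $\epsilon=O(\sqrt{\ln(n\ln t)/r})+2D_r$. Proposition 4.1 gives error $O(\sqrt{\ln(n\ln t)}\,\Phi)$, where $\Phi=\min_r(r^{-1/2}+\Delta_r)\le1$.

It remains to show that $\mathrm{OPT}\ge\Phi/16$. Let $\eta=\Phi/8$, and start from the stream with all reliabilities equal to $1/2$. Form a second stream by raising $\theta_1$ by $\eta$ at the ages where $\Delta_r<\eta$. Both streams obey the profile. The modified ages satisfy $r^{-1/2}\ge7\eta$, and each contributes divergence at most $4\eta^2/3$, even if the labels are revealed. The total is less than $1/8$, so Proposition 4.2 applies. ∎
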